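# A short proof of Oswald's estimates for the greedy algorithm with respect to biorthogonal systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oswald showed that the worst ratio $\delta(m)$ between the greedy error and the best $m$-term error has the order of $\max(A(m),B(m))$, where $A(m)$ and $B(m)$ measure conditionality and lack of democracy. We give a short proof in his setting of normalized systems with dense span and bounded coefficient functionals in infinite-dimensional real Banach spaces. One change of sign and one test element give $\max(A(m)/2,B(m))\le\delta(m)\le 1+2A(m)+B(m)$. The factors $1/2$ and $1$ in the lower bound cannot be increased in this class of systems.

## 1 Introduction

Let $X$ be an infinite-dimensional real Banach space, and let $\Phi=\{\phi_k,\ k\in\mathbb N\}$ be a system of unit vectors with dense span. We assume that $\Phi$ has a biorthogonal system $\Psi=\{\psi_k\}\subset X'$ with
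$$M_\Psi:=\sup_k\|\psi_k\|_{X'}<\infty .$$
By density, the coefficients $\hat f_k:=\psi_k(f)$ of every $f\in X$ then tend to zero. For finite $\Lambda\subset\mathbb N$ we write
$$V_\Lambda:=\operatorname{span}\{\phi_k,\ k\in\Lambda\},\qquad S_\Lambda f:=\sum_{k\in\Lambda}\hat f_k\phi_k,\qquad \mathbf 1_\Lambda:=\sum_{k\in\Lambda}\phi_k .$$
Elements of the spaces $V_\Lambda$ are called *polynomials*, and $\Sigma_m$ is the union of the $V_\Lambda$ with $\#\Lambda\le m$.

A set $\Gamma$ of $m$ indices is a *greedy set* of $f$ if $|\hat f_k|\le|\hat f_l|$ for all $k\notin\Gamma$, $l\in\Gamma$. The *greedy algorithm* chooses such a set, by an arbitrary rule in case of ties, and returns $G_mf:=S_\Gamma f$. We are interested in the least constant $\delta(m)$ for which
$$\|f-G_mf\|\le\delta(m)\,\sigma_m(f),\qquad \sigma_m(f):=\inf_{u\in\Sigma_m}\|f-u\|,\qquad f\in X. \tag{1}$$
It is a standard fact that (1) implies
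$$\|f-S_\Gamma f\|\le\delta(m)\,\sigma_m(f)\quad\text{for every greedy set $\Gamma$ of $f$ with }\#\Gamma=m. \tag{2}$$
Indeed, increase the moduli of the coefficients on $\Gamma$ by $\varepsilon>0$. This forces the algorithm to choose $\Gamma$, leaves $f-S_\Gamma f$ unchanged, and increases $\sigma_m(f)$ by at most $m\varepsilon$. Now let $\varepsilon\to0$.

Konyagin and Temlyakov [6] proved that, for a basis, $\delta(m)$ is bounded if and only if the basis is unconditional and democratic. General biorthogonal systems were studied by Wojtaszczyk [8]. Oswald [7, Theorem 1] found the order of $\delta(m)$ for every system as above. With the quantities $A(m)$, $B(m)$ recalled in Section 2, his result reads
$$\delta(m)\le1+2A(m)+B(m),\qquad \delta(m)\asymp\max(A(m),B(m)). \tag{3}$$

The work lies in bounding $B(m)$ by $\delta(m)$. In [7], an auxiliary quantity $B^*(m)$ is introduced and compared with $B(m)$ by a case analysis. A test element then gives $\delta(m)\ge B(m)-3A(m)-1$. A second test element is needed to absorb $3A(m)$, and the outcome is $\delta(m)\ge\frac18\max(A(m),B(m))$.

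The closest later result is due to Albiac, Ansorena and Berná [1, Theorem 1.5]. It covers quasi-Banach spaces as well, and uses a *squeeze symmetry parameter* in place of $B(m)$. Its proof also has two stages. After a convexity reduction to coefficients of prescribed signs, the parameter is bounded in terms of both $\delta(m)$ and the norms of the operators $\mathrm{Id}-S_\Lambda$. These norms are then removed by a separate lower bound for $\delta(m)$.

Our purpose is to show that this detour is unnecessary. The greedy residual splits into two terms $r+p$, where $r$ is controlled by $A(m)$ and $p$ by $B(m)$. The arguments just described use the conditionality of $\Phi$ to guard against cancellation between the two. We observe instead that $r-p$ is a greedy residual too, with the same upper bound on the best $m$-term error. Averaging bounds each term separately, with no loss. This gives $B(m)\le\delta(m)$ directly, with no auxiliary quantity and no error term to absorb.

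The other ingredients are known. The splitting goes back to [6] and is used in [1, 4, 7]. Inserting large coefficients to obtain $\|\mathrm{Id}-S_\Lambda\|\le\delta(m)$ is the argument of Garrigós, Hernández and Oikhberg [5, Proposition 3.3], and a version of it is in [7]. Padding index sets with remote indices appears in [7] and [4, Section 4]. Averaging over signs is a routine device, and changes of sign also enter Property (A) of Albiac and Wojtaszczyk [2] and the related lower bounds in [4, Proposition 1.3]. What we have not found in the literature is its use to separate $r$ from $p$, and the resulting inequality $B(m)\le\delta(m)$.

Section 2 contains the complete proof of (3) and relies on none of the cited results. Section 3, which is not needed for the proof, shows that the constants obtained are sharp.

## 2 General Estimates

For a polynomial $u$, put
$$\|u\|_-:=\inf\{\|g\|:\ g\in X,\ |\hat g_k|\ge|\hat u_k|\ \ \forall k\},$$
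$$\|u\|_+:=\sup\{\|p\|:\ p\text{ a polynomial},\ |\hat p_k|\le|\hat u_k|\ \ \forall k\}.$$
Oswald's quantities are
$$A(m):=\sup_{0\ne u\in\Sigma_m}\frac{\|u\|_+}{\|u\|_-},\qquad B(m):=\sup_{P\cap Q=\emptyset,\ 1\le\#P=\#Q\le m}\frac{\|\mathbf 1_P\|_+}{\|\mathbf 1_Q\|_-}.$$
(In [7], elements with finitely many non-zero coefficients are identified with polynomials; see the description of $V_\Lambda$ and formula (10) there. We have written this into the definition of $\|\cdot\|_+$, so $\Psi$ need not be total.)

**Theorem 1** *Under the assumptions of Section 1, for every $m\ge1$,*
$$\max\Big(\frac{A(m)}2,\,B(m)\Big)\le\delta(m)\le1+2A(m)+B(m). \tag{4}$$
*In particular,*
$$\frac12\max(A(m),B(m))\le\delta(m)\le4\max(A(m),B(m)). \tag{5}$$

We fix $m$ and write $A,B,\delta$ for short. Spelling out the definitions, and rescaling in the case of $B$, we see that $A$ and $B$ are the least constants in the following two statements, where $g\in X$ is arbitrary.

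**(A)** $\|p\|\le A\|g\|$ whenever $p\in\Sigma_m$ and $|\hat p_k|\le|\hat g_k|$ for all $k$.

**(B)** $\|p\|\le B\|g\|$ whenever $P,Q$ are disjoint, $\#P=\#Q\le m$, $p\in V_P$, and $|\hat p_k|\le|\hat g_l|$ for all $k\in P$, $l\in Q$.

Both constants are at most $mM_\Psi$. Taking $p=g=\phi_1$ gives $A\ge1$, so (5) follows from (4). Both halves of (4) come from one lemma.

**Lemma 2** *Let $\#\Lambda=\#\Gamma=m$, let $\Gamma$ be a greedy set of $f$, and let $f-g\in V_\Lambda$. Then*
$$f-S_\Gamma f=r+p,\qquad\text{where}\quad r:=g-S_{\Lambda\cup\Gamma}\,g,\quad p:=S_{\Lambda\setminus\Gamma}f, \tag{6}$$
*and*
$$\|r\|\le\delta\|g\|,\qquad\|p\|\le\delta\|g\|. \tag{7}$$

**Proof.** Since $f-g\in V_\Lambda$, we have $r=f-S_{\Lambda\cup\Gamma}f$, which is (6).

Passing from $f$ to $f-2p$ only reverses the signs of the coefficients on $\Lambda\setminus\Gamma$. Hence $\Gamma$ is also a greedy set of $f-2p$, and the corresponding residual is $r-p$. Both $f$ and $f-2p$ lie in $g+V_\Lambda$, so their best $m$-term errors are at most $\|g\|$. By (2),
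$$\|r\pm p\|\le\delta\|g\| .$$
Taking the half-sum and the half-difference of $r+p$ and $r-p$ gives (7). ∎

**Proof of Theorem 1.** *The upper bound.* Let $G_mf=S_\Gamma f$ and $u\in\Sigma_m$. Choose $\Lambda$ with $\#\Lambda=m$ and $u\in V_\Lambda$, and use (6) with $g=f-u$. By (A),
$$\|r\|=\|g-S_\Lambda g-S_{\Gamma\setminus\Lambda}\,g\|\le(1+2A)\|g\| .$$
The sets $P=\Lambda\setminus\Gamma$ and $Q=\Gamma\setminus\Lambda$ are disjoint and have the same size. For $k\in P$, $l\in Q$ we have $|\hat p_k|=|\hat f_k|\le|\hat f_l|=|\hat g_l|$. Thus $\|p\|\le B\|g\|$ by (B). Adding the two estimates and taking the infimum over $u$ gives $\delta\le1+2A+B$.

*The lower bound.* Let $g,p,P,Q$ be as in (B), and choose $\Lambda\supset P$ with $\#\Lambda=m$ and $\Lambda\cap Q=\emptyset$. We may assume that $Q$ carries the $\#P$ coefficients of $g$ of largest modulus outside $\Lambda$, since this choice preserves the hypothesis of (B). Set
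$$f:=g-S_\Lambda g+p+M\,\mathbf 1_{\Lambda\setminus P},\qquad M:=\max_k|\hat g_k| .$$
Then $f-g\in V_\Lambda$, the set $\Gamma:=(\Lambda\setminus P)\cup Q$ is a greedy set of $f$ with $m$ elements, and $S_{\Lambda\setminus\Gamma}f=p$. The second inequality in (7) gives $\|p\|\le\delta\|g\|$. Hence $B\le\delta$.

If $P=Q=\emptyset$ in this construction, then $\Gamma=\Lambda$ is an arbitrary set of $m$ indices, and the first inequality in (7) reads
$$\|g-S_\Lambda g\|\le\delta\|g\| . \tag{8}$$
The same holds for $\#\Lambda<m$: complete $\Lambda$ with indices tending to infinity and use $\hat g_k\to0$.

Finally, any $p$ as in (A) has the form $\sum_{k\in\Lambda}t_k\hat g_k\phi_k$ with $\#\Lambda\le m$ and $|t_k|\le1$. By convexity of the norm, it suffices to estimate $\|p\|$ when all $t_k=\pm1$. With $\Lambda_\pm:=\{k\in\Lambda:\ t_k=\pm1\}$ we then have
$$p=(g-S_{\Lambda_-}g)-(g-S_{\Lambda_+}g),$$
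and (8) gives $\|p\|\le2\delta\|g\|$. Hence $A\le2\delta$. ∎

**Remark 1.** Theorem 1 also yields the real Banach space case of [1, Theorem 1.5] for our systems, namely $\delta(m)\asymp\max(k_m,\lambda_m)$. Here $k_m:=\sup_{\#\Lambda\le m}\|S_\Lambda\|$. The squeeze symmetry parameter $\lambda_m$ is, by convexity, the least constant in (B) when $P$ and $Q$ are allowed to intersect (compare [1, Lemma 1.4]).

The last step of the proof, with $p=S_{\Lambda_+}g-S_{\Lambda_-}g$, shows that $A\le2k_m$, and clearly $k_m\le A$. Next, apply (A) to $S_{P\cap Q}\,p$, and apply (B) to $S_{P\setminus Q}\,p$ with the sets $P\setminus Q$, $Q\setminus P$. This gives $B\le\lambda_m\le A+B$. The claim now follows from (5).

## 3 Sharpness of the constants

The upper bounds are already known to be sharp. The Haar system, in its closed span in $L_\infty$, has $M_\Psi=1$ and $\delta(m)=3m+1$ [7, Theorem 5]. Since $A(m),B(m)\le m$ in this case, the upper bound in (4) is attained for all $m$, and that in (5) for $m=1$.

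For an orthonormal basis of a Hilbert space we have $A(m)=B(m)=\delta(m)=1$, so $B(m)\le\delta(m)$ cannot be improved.

For the factor $1/2$ we use an example from [6]. Let $X$ be the completion of the finitely supported sequences under the norm
$$\|x\|:=\max\Big(\|x\|_{\ell_2},\ \sup_{n}\Big|\sum_{k\le n}\frac{x_k}{\sqrt k}\Big|\Big),$$
and let $\Phi$ consist of the unit vectors. This system is normalized, with $M_\Psi=1$.

**Theorem 3** *For this system, $A(m)\to\infty$, $B(m)\le2$, and $\delta(m)\le\frac12A(m)+5$ for all $m\ge 1$. Consequently, the factor $1/2$ in (4) and (5) cannot be increased.*

**Proof.** Put $h_m:=\sum_{k\le m}1/k$. The polynomials
$$g=\sum_{k\le m}(-1)^kk^{-1/2}\phi_k,\qquad p=\sum_{k\le m}k^{-1/2}\phi_k$$
have norms $\sqrt{h_m}$ and $h_m$, respectively. Hence $A(m)\ge\sqrt{h_m}\to\infty$.

In (B), let $n=\#P\ge1$ and $t=\max_k|\hat p_k|$. Then
$$\|p\|\le t\sum_{k\le n}k^{-1/2}\le2t\sqrt n\le2\|\hat g\|_{\ell_2}\le2\|g\|,$$
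so $B(m)\le2$.

Now let $\#E\le2m$, and write the characteristic function of $E$ as $\frac12\chi_{[1,2m]}+\eta$. We have $|\eta_k|=\frac12$ for $k\le2m$. Beyond $2m$, at most $2m$ of the $\eta_k$ equal $1$ and the rest vanish. Therefore $\sum_k\eta_k^2/k\le\frac14h_{2m}+1$. By the Cauchy–Schwarz inequality, for all $g\in X$ and all $n$,
$$\Big|\sum_{k\in E,\ k\le n}\frac{\hat g_k}{\sqrt k}\Big|\le\frac12\|g\|+\Big(\frac{h_{2m}}4+1\Big)^{1/2}\|\hat g\|_{\ell_2}\le\Big(\frac{\sqrt{h_m}}2+2\Big)\|g\|,$$
where we used $h_{2m}\le h_m+1$. The $\ell_2$-norm of $S_Eg$ is at most $\|g\|$, so $\|S_Eg\|$ obeys the same bound.

Taking $E=\Lambda\cup\Gamma$ in (6), we obtain $\|r\|\le(\frac12\sqrt{h_m}+3)\|g\|$. As in the proof of the upper bound in Theorem 1, $\|p\|\le B(m)\|g\|\le2\|g\|$. Thus
$$\delta(m)\le\frac{\sqrt{h_m}}2+5\le\frac{A(m)}2+5 .\qquad ∎$$
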